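# Admissibility of the Efron–Morris estimator of the inverse scatter matrix for Wishart matrices and their scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a $p\times p$ scale mixture of Wishart matrices with $n$ degrees of freedom, scatter matrix $\Sigma$ and mixing variable $V$, where $\min(n,p)\ge2$. For $|n-p|\ge2$, we prove that the 1976 estimator of Efron and Morris is admissible under their loss $\operatorname{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S\}$, whether $S$ is invertible or singular. This holds in the Wishart case and, after rescaling the estimator, whenever $V$ and $V^{-1}(1+|\log V|)$ are integrable. For $n\ge p+2$, the estimator is also minimax under the normalized loss, and an integral test is necessary and sufficient for its admissibility if $V^{\pm1}$ are integrable and $V$ has a monotone density near zero. Under corresponding moment and monotonicity conditions, the same test decides, for each loss $\operatorname{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\}$ with $k\ge1$, whether an admissible scale equivariant estimator with finite risk exists.

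*AMS 2010 subject classifications:* 62C15, 62H12, 62C20.

*Key words and phrases:* admissibility, Blyth's method, Efron–Morris loss, precision matrix, scale mixtures of Wisharts, singular Wishart matrix.

## 1 Introduction

Efron and Morris [8] reduced the empirical Bayes estimation of several normal mean vectors to the estimation of a Wishart precision matrix $\Sigma^{-1}$. They showed that every multiple of $S^{-1}$ is dominated by
$$(n-p-1)S^{-1}+(p^2+p-2)\,I_p/\operatorname{tr}S .$$
Further domination results, under various losses, are due to Haff [11, 12] and Dey [7]. Singular models were treated by Kubokawa and Srivastava [13] and Chételat and Wells [6], and elliptical models by Fourdrinier, Mezoued and Wells [10]. Boukehil, Fourdrinier, Mezoued and Strawderman [2] covered invertible and singular scale mixtures under a whole family of losses.

These papers leave open where the succession of improvements ends. We show that, under the loss of Efron and Morris, it ends at their own estimator. We know of no earlier proof of its admissibility. The admissible estimator of Sheena and Takemura [17], for example, concerns the eigenvalues of $\Sigma$ under another loss.

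As in [2], the model and the losses are
$$S\mid V\sim\mathcal W_p(n,V\Sigma),\qquad V\sim\mathcal H,\qquad L_k=\operatorname{tr}\{(\delta-\Sigma^{-1})^2S^k\}. \tag{1.1}$$
Here $\mathcal H$ is a known law on $(0,\infty)$, $\Sigma$ is any positive definite matrix, and an estimator $\delta$ is any symmetric matrix function of $S$. Its risk is $R(\Sigma,\delta)$. Put $m=n\wedge p$, $N=n\vee p$ and $\mu_\beta=E[V^\beta]$. **Throughout the paper** $k\ge1$ is an integer and
$$m\ge2,\qquad N-m\ge2\ \text{ if }k=1,\qquad \mu_{k-2}<\infty,\qquad\mu_k<\infty. \tag{1.2}$$

Let $\rho=\mu_{k-1}/\mu_{k-2}$ and $d_k=np+2k-4$. Let $a_1=N-m-1$, and $a_k=N-m+1$ for $k\ge2$. For an integer $0\le a\le a_k$, set
$$\delta_a=\rho\Big\{aS^++c\,\frac{SS^+}{\operatorname{tr}S}\Big\},\qquad c=d_k-ma>0, \tag{1.3}$$
where $S^+$ is the Moore–Penrose inverse. These estimators have finite risk by (1.2). The choice $k=1$, $a=a_1$ gives the Efron–Morris estimator
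$$\delta_{EM}=\frac1{\mu_{-1}}\Big\{(N-m-1)S^++(m^2+m-2)\frac{SS^+}{\operatorname{tr}S}\Big\}. \tag{1.4}$$

The mixing law enters our results through the integrals
$$\mathcal I_r=\int_0^1\frac{ds}{\big(s+|\mu_{k-2+s}-\mu_{k-2}|\big)^r},\qquad r=1,2 .$$
We shall see that
$$E[V^{k-2}|\log V|]<\infty\ \Longrightarrow\ \mathcal I_1=\infty\ \Longrightarrow\ \mathcal I_2=\infty. \tag{1.5}$$
We prove that $\delta_{EM}$ is admissible if $\mathcal I_1=\infty$, and that $\mathcal I_2=\infty$ suffices when $S$ is invertible. Haff [11, 12] obtained further improvements on estimators of this general form; our result implies that no such improvement exists for (1.4) itself under $L_1$. For every $k$, the estimators $\delta_a$ with $a<a_k$ are admissible if $\mathcal I_2=\infty$.

Our converse requires one regularity condition:

**(M)** On some interval $(0,v_0)$, $\mathcal H$ has a density $f$ such that $v^{k-1}f(v)$ is nondecreasing.

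Under (M), if $\mathcal I_2<\infty$, then every scale equivariant estimator with finite risk is inadmissible. So domination passes from the Wishart model to mixtures [2, Lemma 4.1], but admissibility does so only up to a sharp threshold.

We use Blyth's method [1], with integration by parts in the prior as in Brown and Hwang [5], guided by the recurrence viewpoint of Brown [4]. Gaussian integral representations of $|S|^{-a/2}$ are classical and appear in Matsuda and Komaki [15]. Cutting off scale and shape together also occurs in Maruyama and Strawderman [14]. For one location parameter, sufficient moment conditions for admissibility go back to Stein [18] and Brown [3], and counterexamples to Perng [16].

Section 2 introduces the priors and computes the integrated risk difference. Section 3 proves admissibility and Section 4 proves the converse. Section 5 gives examples, and Section 6 lists what remains open. The technical lemmas are proved in the Appendix.

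## 2 A unified expression for the integrated risk difference

Write $\Omega=\Sigma^{-1}$ and $S=X^\top X$, where, given $V$, the $n$ rows of $X$ are independent $\mathcal N_p(0,V\Sigma)$. Let $S=H_1LH_1^\top$ with $L=\operatorname{diag}(l_1>\dots>l_m>0)$ and $H_1^\top H_1=I_m$. Put
$$T=\operatorname{tr}S,\qquad\omega_i=(H_1^\top\Omega H_1)_{ii},\qquad\phi_i=a/l_i+c/T .$$
The letter $C$ denotes positive constants. Unless they belong to the definition of a test function, they depend only on $n,p,k,\mathcal H$.

### 2.1 Orthogonally equivariant estimators

Suppose that $R(\cdot,\delta)$ is bounded by a finite orthogonally invariant function. The block of $\delta$ on the kernel of $S$ does not affect the loss, and we set it to zero. Let $\bar\delta$ be the Haar average of $\delta^O(S)=O^\top\delta(OSO^\top)O$ over the orthogonal group. By convexity, its risk obeys the same bound. Moreover,
$$R(I_p,\delta)=R(I_p,\bar\delta)+E_{I_p}\|(\delta-\bar\delta)S^{k/2}\|^2 .$$
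Hence, if $R(\cdot,\delta)\le R(\cdot,\delta_a)$ and $\bar\delta S=\delta_aS$ a.e., then $\delta S=\delta_aS$ a.e. All the laws of $X$ are equivalent to Lebesgue measure, so the two risk functions then coincide. It is therefore enough to consider orthogonally equivariant competitors.

Such an estimator commutes with the reflections that fix $S$. Thus $\delta H_1=\rho H_1\operatorname{diag}(\phi_i+h_i(l))$ for some functions $h_i$. Up to a finite term that does not depend on $\delta$, its risk is
$$R^\circ(\Sigma,\delta)=E_\Sigma\sum_{i=1}^m l_i^k\{\rho(\phi_i+h_i)-\omega_i\}^2 .$$

### 2.2 The priors

Our priors are carried by the matrices
$$\Omega=tI_p+ZZ^\top,\qquad t=e^x,\quad Z\in\mathbb R^{p\times a}.$$
To see why, take $V\equiv1$, $p\le n$ and the measure $|\Omega|^{-n/2}t^{c/2}\,dx\,dZ$. A posteriori, $tT\sim\chi^2_c$ and the columns of $Z$ are $\mathcal N_p(0,S^{-1})$. The posterior mean of $\Omega$ is then exactly $\delta_a$. We now truncate this measure in a way that also works for $p>n$.

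A *test function* is a $C^1$ function $G:\mathbb R\times[0,\infty)\to(0,1]$ such that
$$|G_x|\le G,\qquad|G_y|\le CG,\qquad\int G(x,y)\,dx\le Ce^{-\gamma y}\ \text{ for some }\gamma>0 .$$
When $p>n$, we also require $G$ to be a finite convex combination of functions $g(x)e^{-\gamma y}$ with $\gamma>0$.

Split $Z$ into its first $m$ rows $Z_1$ and its other rows $Z_2$. There is a function $\Gamma(x,\|Z\|)\ge0$ with
$$\int\Gamma\,dZ_2=G\big(x,\log(1+\|Z_1\|^2/t)\big). \tag{2.1}$$
If $p\le n$ there is nothing to integrate. If $p>n$ and $G=g(x)e^{-\gamma y}$, take a suitable multiple of $g(x)t^{-b}(1+\|Z\|^2/t)^{-\gamma-b}$, where $b=(p-m)a/2$, and extend by linearity. The prior $\Pi_G$ is
$$|\Omega|^{-n/2}t^{c/2}\,\Gamma\,dx\,dZ,$$
multiplied by a constant that absorbs the normalizing constants below. When $a=0$, the variable $Z$ is absent and $y=0$.

Define two averaging operators, acting on the variable $x$:
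$$Pu(x)=\frac{E[V^{k-2}u(x+\log V)]}{\mu_{k-2}},\qquad Qu(x)=\frac{E[V^{k-1}u(x+\log V)]}{\mu_{k-1}} .$$
By (1.2), $E[V^{k-1}e^{|\log V|}]<\infty$. Hence, if $u>0$ and $|u'|\le su$ with $s\le1$, then
$$Pu\ge u/C,\qquad Qu\le Cu,\qquad|Qu-u|\le Csu. \tag{2.2}$$

For $z=(z_1,\dots,z_m)\in(\mathbb R^a)^m$, let
$$dM=t^{c/2}\exp\Big\{-\frac12\sum_il_i(t+|z_i|^2)\Big\}\prod_il_i^{(N-m-1)/2}\prod_{i<j}(l_i-l_j)\,dl\,dx\,dz .$$
We also write $M$ for the marginal of $l$, and $E_l$ for conditional expectation given $l$. Under $E_l$, the variables $tT\sim\chi^2_c$ and $\chi_i=l_i|z_i|^2\sim\chi_a^2$ are independent. Set
$$\lambda_i=tl_i,\qquad e^y=1+\frac{\|z\|^2}t=1+\sum_i\frac{\chi_i}{\lambda_i},\qquad\tau_i=e^{-y}\frac{\chi_i}{\lambda_i},\qquad\tau=\sum_i\tau_i\le1 .$$
Since $c=np+2k-4-ma$, all powers of $t$ cancel in the variables $(x,\lambda,\chi)$, and
$$l_i^{k-2}\,dM=\lambda_i^{k-2}\,dx\,d\nu(\lambda,\chi). \tag{2.3}$$
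Here $\nu$ is the product of $m$ laws $\chi^2_a$ and of the measure
$$C\,e^{-\sum\lambda_i/2}\prod_i\lambda_i^{(N-m-1-a)/2}\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda,\qquad\lambda_1>\dots>\lambda_m>0 .$$
Put $\bar\nu=(\sum_i\lambda_i^{k-2})\,\nu$.

**Lemma 2.1.** *(i) For $0<\gamma\le1/4$, the integral $\int\{1+\sum_i(\lambda_i+\chi_i)^2\}e^{-\gamma y}\,d\bar\nu$ is at most $C$ if $a<a_k$, and at most $C/\gamma$ if $a=a_k$.*

*(ii) If $k=1$ and $a=a_1$, then $\bar\nu$ has infinite mass, whereas*
$$\nu'=\Big\{\sum_{i<m}\lambda_i^{-1}+\lambda_m^{-1}(1-\tau_m)^2\Big\}\nu$$
*has finite mass.*

For a test function $G$ and $1\le i\le m$, define the following expressions, which are linear in $G$:
$$A_0=c(Q-P)G+2QG_x-2\tau\,QG_y,\qquad A_i=a(Q-P)G+2\tau_i\,QG_y,$$
$$F(l)=E_l[PG],\qquad D_i(l)=E_l[A_i/l_i+A_0/T].$$

**Theorem 2.1.** *For every test function $G$, we have $\int R^\circ(\Sigma,\delta_a)\,d\Pi_G<\infty$. If $\delta$ is orthogonally equivariant and $\int R^\circ(\Sigma,\delta)\,d\Pi_G<\infty$, then*
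$$\int\{R(\Sigma,\delta)-R(\Sigma,\delta_a)\}\,d\Pi_G=\mu_{k-2}\rho^2\int\sum_il_i^k\,(h_i^2F-2h_iD_i)\,dM. \tag{2.4}$$
*Furthermore,*
$$\mathcal E(G):=\int\sum_il_i^k\frac{D_i^2}F\,dM\le C\iint\frac{\lambda_1^{k-2}A_0^2+\sum_i\lambda_i^{k-2}A_i^2}{G}\,dx\,d\nu. \tag{2.5}$$

*Proof.* The joint measure of $(x,Z,V,X)$ is proportional to
$$t^{c/2}\,\Gamma\,v^{-np/2}e^{-\operatorname{tr}(\Omega S)/2v}\,dx\,dZ\,\mathcal H(dv)\,dX .$$
For fixed $X$, rotate $Z$ so that its first $m$ rows are the rows $z_i$ of $H_1^\top Z$. Then $\omega_i=t+|z_i|^2$ and $\operatorname{tr}(\Omega S)=\sum_il_i\omega_i$. The other rows can be integrated out by (2.1). The image of $dX$ under $X\mapsto l$ is a multiple of $\prod l_i^{(N-m-1)/2}\prod_{i<j}(l_i-l_j)\,dl$.

Now replace $(t,z)$ by $(vt,\sqrt v\,z)$. This preserves $y$, multiplies $\omega_i$ by $v$, and leaves the power $v^{(c+ma-np)/2}=v^{k-2}$. For $\Psi\ge0$, we obtain
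$$\int E_\Sigma[\Psi(l,\omega)]\,d\Pi_G=\iint\Psi(l,v\omega)\,G(x+\log v,y)\,v^{k-2}\,\mathcal H(dv)\,dM. \tag{2.6}$$

On the right, $l_i\omega_i=\lambda_i+\chi_i$ and $l_i\phi_i\le a+c$. The first assertion therefore follows from (1.2), (2.3) and Lemma 2.1(i). When both integrated risks $R^\circ$ are finite, we may expand the square. By (2.6), the left side of (2.4) equals
$$\mu_{k-2}\rho^2\int\sum_il_i^k\{h_i^2\,PG-2h_i(\omega_i\,QG-\phi_i\,PG)\}\,dM .$$

Apply the identity $E[\chi u(\chi)]=E[ru(\chi)+2\chi u'(\chi)]$, for $\chi\sim\chi^2_r$, to $tT$ and to $\chi_i$. Since $t\,\partial y/\partial t=-\tau$ and $|z_i|^2\,\partial y/\partial|z_i|^2=\tau_i$, it gives
$$T\,E_l[t\,QG]=E_l[c\,QG+2QG_x-2\tau\,QG_y],\qquad l_i\,E_l[|z_i|^2QG]=E_l[a\,QG+2\tau_i\,QG_y].$$
Thus $E_l[\omega_iQG-\phi_iPG]=D_i$, which proves (2.4).

Finally, the Cauchy–Schwarz inequality gives $D_i^2/F\le2E_l[(A_i^2/l_i^2+A_0^2/T^2)/PG]$. Since $\sum_il_i^k/T^2\le l_1^{k-2}$, inequality (2.5) follows from (2.2) and (2.3). ∎

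It is enough to keep $\mathcal E$ bounded; it need not tend to zero.

**Corollary 2.1.** *Suppose that test functions $G_J$ satisfy $G_J\to1$ pointwise and $\sup_J\mathcal E(G_J)<\infty$, and that the associated $A_0,\dots,A_m$ tend to zero uniformly. Then $\delta_a$ is admissible.*

*Proof.* Let $\delta$ be orthogonally equivariant with $R(\cdot,\delta)\le R(\cdot,\delta_a)$. Work in the Hilbert space with squared norm $\|h\|^2=\int\sum_il_i^kh_i^2\,dM$. By (2.4),
$$\|h\sqrt{F_J}\|^2\le2\,\big\langle h\sqrt{F_J},\,D_J/\sqrt{F_J}\big\rangle. \tag{2.7}$$
Hence $\|h\sqrt{F_J}\|^2\le4\mathcal E(G_J)$. We have $0<F_J\le1$ and $F_J\to1$. Fatou's lemma gives $\|h\|<\infty$, and then $h\sqrt{F_J}\to h$ in norm.

The sequence $D_J/\sqrt{F_J}$ is bounded in norm and tends to zero pointwise, so it tends to zero weakly. Letting $J\to\infty$ in (2.7) gives $h=0$ a.e. Section 2.1 completes the proof. ∎

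## 3 Admissible estimators

**Theorem 3.1.** *Let $k=1$ and assume (1.2).*

*(i) If $\mathcal I_1=\infty$, then $\delta_{EM}$ is admissible, whether $S$ is invertible or singular. In particular, it is admissible in the Wishart model.*

*(ii) If $n\ge p+2$ and $\mathcal I_2=\infty$, then $\delta_{EM}$ is admissible.*

*(iii) If $n\ge p+2$, then $\delta_{EM}$ is minimax under the loss $L_1/\operatorname{tr}\Sigma^{-1}$.*

For $V\equiv1$, part (iii) goes back to [8]. Part (i) is a case of the next theorem.

**Theorem 3.2.** *Let $k\ge1$ and assume (1.2). If $\mathcal I_2=\infty$, then $\delta_a$ is admissible for every integer $0\le a<a_k$. If $\mathcal I_1=\infty$, then $\delta_{a_k}$ is admissible as well.*

Let $\xi$ have the law of $\log V$ under $v^{k-2}\mathcal H(dv)/\mu_{k-2}$, so that $Pu(x)=E\,u(x+\xi)$. For $0<s\le1$, put
$$\theta_s=E\,e^{-s(1+|\xi|)},\qquad\kappa(s)=1-\theta_s .$$
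The function $\kappa$ is increasing and concave, with $\kappa(s)\ge s/2$ and $\kappa(0+)=0$. Write $s_j=2^{-j}$ and $\kappa_j=\kappa(s_j)$.

**Lemma 3.1.** *(i) We have $\kappa(s)\asymp s+|\mu_{k-2+s}-\mu_{k-2}|$ on $(0,1]$. Hence (1.5) holds, and $\mathcal I_r=\infty$ if and only if $\sum_js_j\kappa_j^{-r}=\infty$.*

*(ii) There are $C^1$ functions $g_s:\mathbb R\to(0,1]$, increasing to $1$ as $s\downarrow0$, such that*
$$|g_s'|\le s\,g_s,\qquad\theta_s\,g_s\le Pg_s\le g_s/\theta_s,\qquad\int g_s\,dx\le4/s .$$

**Lemma 3.2.** *Let $0<u_j\le u_{j+1}$ be functions on a measure space, with $\int u_j\le b_j$ and $b_{j+1}\ge2b_j$. Suppose that $\sum_j(b_j\kappa_j^2)^{-1}=\infty$. For every $J$, there are finitely many weights $\alpha_j\ge0$, $j\ge J$, with sum $1$, such that*
$$\int\frac{(\sum_j\alpha_j\kappa_ju_j)^2}{\sum_j\alpha_ju_j}\le1 .$$

In the following proofs, $j$ is large enough that $s_j,\kappa_j\le1/4$.

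*Proof of Theorem 3.2.* Take
$$u_j(x,y)=g_{s_j}(x)\,e^{-\kappa_jy}.$$
These test functions increase to $1$. Lemma 3.1(ii) gives $|Pu_j-u_j|\le C\kappa_ju_j$. Together with (2.2) and $s_j\le2\kappa_j$, this yields
$$|A_i[u_j]|\le C\kappa_ju_j\quad(0\le i\le m),\qquad|Q\,\partial_yu_j|\le C\kappa_ju_j. \tag{3.1}$$
For a convex combination $G=\sum\alpha_ju_j$, inequality (2.5) becomes
$$\mathcal E(G)\le C\iint\frac{(\sum\alpha_j\kappa_ju_j)^2}{\sum\alpha_ju_j}\,dx\,d\bar\nu .$$

By Lemma 2.1(i), $\iint u_j\,dx\,d\bar\nu\le b_j$, where $b_j=C/s_j$ if $a<a_k$, and $b_j=C/(s_j\kappa_j)$ if $a=a_k$. The series in Lemma 3.2 is then a multiple of $\sum s_j\kappa_j^{-2}$ or of $\sum s_j\kappa_j^{-1}$, respectively. It diverges by hypothesis.

We obtain convex combinations $G_J$ of the $u_j$, $j\ge J$, with $\mathcal E(G_J)\le C$. They satisfy $u_J\le G_J\le1$ and $|A_i|\le C\kappa_J$. Corollary 2.1 applies. ∎

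*Proof of Theorem 3.1(ii).* Here $a=a_1$, and the difficulty is the infinite mass of $\bar\nu$ near $\lambda_m=0$. To cancel the main term there, we let the cutoff in $x$ evolve with $y$:
$$u_j(\cdot,y)=e^{-s_jy}\exp\Big\{\frac a2\,y\,(P-I)\Big\}g_{s_j}.$$
This is allowed because $p\le n$.

The operator exponential is convolution with a compound Poisson law, and it commutes with $P$. Therefore $u_j$ increases to $1$, and
$$|\partial_xu_j|\le s_ju_j,\qquad\theta_{s_j}u_j\le Pu_j\le u_j/\theta_{s_j},\qquad\int u_j\,dx\le4e^{-s_jy}/s_j .$$
Also $2\partial_yu_j=a(P-I)u_j-2s_ju_j$. Thus the $u_j$ are test functions, and (3.1) still holds.

Write $A_m=A_*-2(1-\tau_m)QG_y$, where $A_*=a(Q-P)G+2QG_y$. The equation for $\partial_yu_j$ gives
$$A_*[u_j]=a(Q-I)Pu_j-2s_jQu_j .$$
By (2.2), applied to $Pu_j$ and to $u_j$, we have $|A_*[u_j]|\le Cs_ju_j$. The factor here is $s_j$ rather than $\kappa_j$. For $G=\sum\alpha_ju_j$, it follows from (2.5) that
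$$\mathcal E(G)\le C\iint\frac{(\sum\alpha_j\kappa_ju_j)^2}{G}\,dx\,d\nu'+C\iint\frac{(\sum\alpha_js_ju_j)^2}{G}\,dx\,d\bar\nu .$$

Since $\nu'$ is finite, Lemma 3.2 applies to the first integral with $b_j=C/s_j$. It provides weights, supported on $j\ge J$, that make this integral at most $1$. By the Cauchy–Schwarz inequality and Lemma 2.1(i), the second integral is at most
$$\sum_j\alpha_js_j^2\iint u_j\,dx\,d\bar\nu\le4\sum_j\alpha_js_j\int e^{-s_jy}\,d\bar\nu\le C .$$
Corollary 2.1 applies as before. ∎

*Proof of Theorem 3.1(iii).* Let $a=n-p-1$ and $r=n\mu_1-\rho a$. We have $ES=n\mu_1\Sigma$ and $ES^{-1}=\mu_{-1}\Omega/a$, so the risk of $\rho aS^{-1}$ is $r\operatorname{tr}\Omega$. Proposition 4.1 below then gives
$$R(\Sigma,\delta_{EM})=r\operatorname{tr}\Omega-\rho^2c^2E_\Sigma[1/T]\le r\operatorname{tr}\Omega .$$

Suppose that $R(\Sigma,\delta)\le(r-\varepsilon)\operatorname{tr}\Omega$ for all $\Sigma$, with $\varepsilon>0$. We may take $\delta$ orthogonally equivariant. Let $G=g_s(x)e^{-\kappa(s)y}$ with $s$ small, and put $\zeta_s=\int e^{-\kappa(s)y}\,d\bar\nu$. By Lemma 2.1, $\zeta_s$ is finite and tends to infinity as $s\to0$. Formulas (2.3), (2.5), (2.6) and (3.1) give
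$$\int\operatorname{tr}\Omega\,d\Pi_G=a\,\zeta_s\|g_s\|_1,\qquad\int E_\Sigma[1/T]\,d\Pi_G\le C\|g_s\|_1,\qquad\mathcal E(G)\le C\kappa(s)^2\zeta_s\|g_s\|_1 .$$
The right side of (2.4) is at least $-\mu_{-1}\rho^2\mathcal E(G)$. Hence $-C\kappa(s)^2\zeta_s\le-\varepsilon a\zeta_s+C$, which fails for small $s$. ∎

## 4 Inadmissible estimators

Call $\delta$ *scale equivariant* if $\delta(vS)=\delta(S)/v$ for all $v>0$. The estimators (1.3) have this property, as do the Haff and Dey type estimators (5.1) and (5.6) of [2]. Put
$$q(S)=1/\operatorname{tr}L^{2-k},\qquad B(S)=q(S)\,H_1L^{1-k}H_1^\top,\qquad Y=\operatorname{tr}(\Omega S).$$
For a scalar function $\beta$, replacing $\delta$ by $\delta+\beta B$ changes the loss by
$$q(S)\{\beta^2+2\beta(\operatorname{tr}(S\delta)-Y)\}. \tag{4.1}$$

The variable $Y$ is distributed as $V\chi^2_{np}$ and is independent of $U=S/Y$. Therefore
$$q(S)=Y^{k-2}q(U),\qquad E[Y^{k-1}]=\rho\,d_k\,E[Y^{k-2}]. \tag{4.2}$$
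For fixed $\Sigma$, the quantity $q(U)\le l_1(U)^{k-2}$ is bounded, because $\operatorname{tr}(\Omega U)=1$. Also $q(S)\{\operatorname{tr}(S\delta)\}^2\le\operatorname{tr}(\delta^2S^k)$. These two bounds justify the expectations below.

**Proposition 4.1.** *Let $\delta$ be scale equivariant with finite risk, and let $\beta=\rho d_k-\operatorname{tr}(S\delta)$. Then*
$$R(\Sigma,\delta+\beta B)=R(\Sigma,\delta)-E_\Sigma[q(S)\beta^2].$$
*In particular, $\delta$ is inadmissible unless $\operatorname{tr}(S\delta)=\rho d_k$ a.e.*

*Proof.* Both $\beta$ and $\operatorname{tr}(S\delta)$ depend on $S$ only through $U$. Take the expectation of (4.1) and use (4.2). ∎

Define
$$\tilde Pu(x)=\frac{E[Y^{k-2}u(x+\log Y)]}{E[Y^{k-2}]},\qquad\tilde Qu(x)=\frac{E[Y^{k-1}u(x+\log Y)]}{E[Y^{k-1}]}.$$
These operators do not depend on $\Sigma$.

**Lemma 4.1.** *If (M) holds and $\mathcal I_2<\infty$, there is a bounded continuous function $\eta$ such that $\tilde P(\eta^2)<2(\tilde Q-\tilde P)\eta$ everywhere.*

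**Theorem 4.1.** *Assume (1.2) and (M). If $\mathcal I_2<\infty$, every scale equivariant estimator with finite risk is inadmissible.*

*Proof.* By Proposition 4.1, we may assume that $\operatorname{tr}(S\delta)=\rho d_k$. Take $\beta=\rho d_k\,\eta(\log\operatorname{tr}S)$. By (4.2), the expectation of (4.1) is
$$(\rho d_k)^2\,E[Y^{k-2}]\;E_\Sigma\Big[q(U)\,\{\tilde P(\eta^2)-2(\tilde Q-\tilde P)\eta\}(\log\operatorname{tr}U)\Big].$$
This is negative for every $\Sigma$. ∎

Together with Theorems 3.1 and 3.2, this gives the announced test.

**Corollary 4.1.** *Under (1.2) and (M), the following are equivalent:*

*(a) $\mathcal I_2=\infty$;*

*(b) some scale equivariant estimator with finite risk is admissible;*

*(c) $\delta_a$ is admissible for every integer $0\le a<a_k$.*

*When $k=1$ and $n\ge p+2$, they are also equivalent to the admissibility of $\delta_{EM}$.*

## 5 Examples

### 5.1 Mixing distributions

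By (1.5), $\delta_{EM}$ is admissible for the Wishart model, for finite scale mixtures and for lognormal mixing. It is also admissible for Student mixtures with more than two degrees of freedom, and for gamma mixing with shape greater than one.

The threshold appears in the family
$$f(v)\propto v^{1-k}\{\log(1/v)\}^{-1-\alpha},\qquad0<v<1/e,\quad\alpha>0,$$
which satisfies (M) and the moment conditions in (1.2). Here $\kappa(s)$ has order $s^\alpha$, $s\log(1/s)$ or $s$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Thus $\mathcal I_2=\infty$ exactly when $\alpha\ge1/2$. For $k=1$ and $n\ge p+2$, the estimator $\delta_{EM}$ is minimax for every $\alpha$, and **admissible if and only if $\alpha\ge1/2$**.

### 5.2 Haff type estimators

For $k=1$, Proposition 5.1 of [2] shows that $\rho\{a_1S^++c'SS^+/\operatorname{tr}S\}$ improves on all multiples of $S^+$ when $0<c'<2(m^2+m-2)$. By Theorem 3.1 and Proposition 4.1, if $\mathcal I_1=\infty$, exactly one of these estimators is admissible. It corresponds to the midpoint of the interval.

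For $k=2$, the best multiple of $S^+$ is $\mu_1NS^+$. Formula (5.4) of [2] shows that the risk of
$$\delta_{a_2}=\mu_1\{(N-m+1)S^++m(m-1)SS^+/\operatorname{tr}S\}$$
exceeds the risk of this multiple by
$$\mu_1^2\,m(m-1)\,E_\Sigma\Big[(m^2-m+4)\frac{\operatorname{tr}S^2}{(\operatorname{tr}S)^2}-3m-1\Big].$$
This is negative for $m=2,3$. In these cases, if $\mathcal I_1=\infty$, the estimator $\delta_{a_2}$ is an admissible improvement on every multiple of $S^+$.

For $k=3$, no improvement on the best multiple $\rho(n+p+1)S^+$ is obtained in [2]. Proposition 4.1 supplies one, by subtracting $\rho(m^2+m-2)(S^+)^2/\operatorname{tr}S^+$.

### 5.3 The normal mean matrix

Let $X$ be an $n\times p$ matrix of independent normal variables with unit variances and mean $\Theta$. Use the loss $\|\hat\Theta-\Theta\|^2$ and put $S=X^\top X$. Assume $m\ge2$ and $|n-p|\ge2$, and take $\mu_{-1}=1$ in (1.4).

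*No estimator $X\{I_p-\delta(S)\}$, with $\delta$ symmetric and scale equivariant, dominates $X\{I_p-\delta_{EM}(S)\}$.*

Indeed, let $\Sigma>I_p$ and give the rows of $\Theta$ independent $\mathcal N_p(0,\Sigma-I_p)$ priors. As in [8], the Bayes risk of $X(I_p-\delta)$ is $n\operatorname{tr}(I_p-\Sigma^{-1})+R(\Sigma,\delta)$, where $R$ is the Wishart risk under $L_1$. Domination would give $R(\Sigma,\delta)\le R(\Sigma,\delta_{EM})$ for all $\Sigma>I_p$, and hence for all $\Sigma$ by scaling. The proof of Theorem 3.1(i) then gives $X\delta=X\delta_{EM}$ a.e.

## 6 Concluding remarks

Under (1.2), the Efron–Morris estimator cannot be improved in the Wishart model or in the usual scale mixtures, whether $S$ is invertible or singular. Under (M), one integral determines, for each $k\ge1$, whether admissibility is compatible with scale equivariance.

Several questions are not settled here.

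- For $p>n$, we do not decide the admissibility of $\delta_{EM}$ when $\mathcal I_1<\infty$ and $\mathcal I_2=\infty$. In Section 5.1, this is the range $1/2\le\alpha<1$. The evolving cutoff used for Theorem 3.1(ii) need not have a representation (2.1).
- The necessity of $\mathcal I_2=\infty$ is proved only under (M).
- The loss $L_0$ is not covered.
- For $k\ge2$, we claim that the admissible estimators (1.3) dominate the multiples of $S^+$ only in the cases of Section 5.2.

## Appendix

### A.1 Proof of Lemma 2.1

We use $\prod_{i<j}(\lambda_i-\lambda_j)\le\prod_i\lambda_i^{m-i}$.

(i) For $k=1$, we have $\sum\lambda_i^{-1}\le m/\lambda_m$ and $(N-m-1-a)/2=(a_1-a)/2\ge0$. For $k\ge2$, the sum $\sum\lambda_i^{k-2}$ is a polynomial and $(N-m-1-a)/2=(a_k-a)/2-1\ge-1$. In both cases the density of $\lambda$ under $\bar\nu$ is at most
$$C\,\lambda_m^{(a_k-a)/2-1}\,e^{-\sum\lambda_i/4}.$$
This proves the bound for $a<a_k$.

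If $a=a_k$, then $a\ge1$ and $e^{-\gamma y}\le(\lambda_m/\chi_m)^\gamma$. The expectation of $(1+\sum\chi_i^2)\chi_m^{-\gamma}$ is bounded uniformly in $\gamma\le1/4$. The remaining integral is at most $C\int_0^\infty\lambda^{\gamma-1}e^{-\lambda/8}\,d\lambda\le C/\gamma$.

(ii) The density of $\lambda$ under $\nu$ is now $Ce^{-\sum\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j)$. It does not vanish at $\lambda_m=0$, so $\lambda_m^{-1}$ is not integrable. For $i<m$, the function $\lambda_i^{-1}$ is integrable thanks to the factor $\lambda_i^{m-i}$. Finally, since $0\le1-\tau_m\le1$,
$$(1-\tau_m)^2\le(1-\tau_m)^{1/4}\le\Big\{\frac{\lambda_m}{\chi_m}\Big(1+\frac{\sum_{i<m}\chi_i}{\lambda_{m-1}}\Big)\Big\}^{1/4}.$$
The right side, multiplied by $\lambda_m^{-1}$, is $\nu$-integrable. ∎

### A.2 Proof of Lemma 3.1

(i) Let $\xi_+$ and $\xi_-$ be the positive and negative parts of $\xi$, and put $\sigma(s)=E[1-e^{-s\xi_-}]$. Since $Ee^{2\xi}<\infty$, we have $E[e^{s\xi_+}-1]=O(s)$ on $(0,1]$. Hence
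$$\kappa(s)\asymp s+\sigma(s),\qquad\mu_{k-2+s}/\mu_{k-2}=Ee^{s\xi}=1-\sigma(s)+O(s).$$
This proves the comparison. The series criterion follows from the monotonicity and concavity of $\kappa$. The implications (1.5) follow from $\kappa(s)\le s(1+E|\xi|)$ and $\kappa\le1$.

(ii) We use the Snell envelope of optimal stopping theory. Write $\theta=\theta_s$ and $\varphi(x)=e^{-s|x|}$. The map $u\mapsto\max(\varphi,\theta Pu)$ is monotone, and it is a contraction in the supremum norm. Its iterates from $\varphi$ increase to a function $g$ with
$$g=\max(\varphi,\theta Pg),\qquad\varphi\le g\le1 .$$
As $s$ decreases, both $\varphi$ and $\theta$ increase. So $g$ increases, and its limit is $1$.

Every iterate satisfies $u(x+r)\le e^{s|r|}u(x)$ for all $x,r$, and so does $g$. Therefore $Pg\ge\theta g$. The fixed point equation gives $\theta Pg\le g$.

The difference $g-\theta Pg$ vanishes where $g>\varphi$. Elsewhere it is at most $(1-\theta^2)\varphi$. Iterating this inequality gives $g\le(1-\theta^2)\sum_{j\ge0}\theta^jP^j\varphi$, and hence
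$$\int g\le(1+\theta)\int\varphi\le4/s .$$
To obtain $g_s$, convolve $g$ with a fixed smooth probability density of compact support. This preserves all the required properties. ∎

### A.3 Proof of Lemma 3.2

Put $w_j=(b_j\kappa_j^2)^{-1}$, and choose $K$ with $W=\sum_{j=J}^Kw_j\ge48$. For $J\le i\le K$, let
$$\Lambda_i=\Big(W^{-1}\sum_{j=i}^Kw_j\Big)^2,\qquad\alpha_i=\Lambda_i-\Lambda_{i+1},$$
with $\Lambda_{K+1}=0$. Then $\sum\alpha_i=1$ and $\alpha_i\le2\sqrt{\Lambda_i}\,w_i/W$.

Let $e_J=u_J$, and $e_i=u_i-u_{i-1}\ge0$ for $i>J$. We have
$$\sum_j\alpha_j\kappa_ju_j=\sum_ie_i\sum_{j\ge i}\alpha_j\kappa_j,\qquad\sum_j\alpha_ju_j=\sum_ie_i\Lambda_i .$$
Use the Cauchy–Schwarz inequality and $\int e_i\le b_i$, and then $b_i\le2^{i-j}b_j$ and $\Lambda_i\ge\Lambda_j$ for $j\ge i$. The integral in the lemma is at most
$$\sum_i\frac{b_i}{\Lambda_i}\Big(\sum_{j\ge i}\alpha_j\kappa_j\Big)^2\le\sum_i\Big(\sum_{j\ge i}2^{(i-j)/2}\frac{\alpha_j}{\sqrt{w_j\Lambda_j}}\Big)^2 .$$
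By Young's convolution inequality, this is at most
$$(1-2^{-1/2})^{-2}\sum_j\frac{\alpha_j^2}{w_j\Lambda_j}\le\frac{48}W\le1 .\qquad∎$$

### A.4 Proof of Lemma 4.1

Let $\Delta(s)$ be the Fourier multiplier of $\tilde Q-\tilde P$, so that $(\tilde Q-\tilde P)e^{isx}=\Delta(s)e^{isx}$. The law defining $\tilde Q$ has a finite mean. The law defining $\tilde P$ is that of $\xi+\log\chi^2_{d_k}$, with independent summands. Hence
$$\Delta(s)=1-Ee^{is\xi}+O(|s|).$$

By (M), $-\xi$ has a nonincreasing density on some half-line $(x_0,\infty)$. The event $-\xi>x_0$ has positive probability, since otherwise $E|\xi|<\infty$ and $\mathcal I_2=\infty$. Khinchin's theorem [9, Section V.9] states that a nonincreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,\ell)$. Apply it to $-\xi-x_0$ on this event, and regard $\ell$ as random.

For the uniform law on $(0,\ell)$ and $s>0$, one minus the characteristic function equals
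$$1-\frac{\sin s\ell}{s\ell}-i\,\frac{1-\cos s\ell}{s\ell}.$$
The quantities $1-\sin(s\ell)/(s\ell)$ and $(1-\cos s\ell)/(s\ell)$ are nonnegative, and their sum is at least $\min(1,s\ell)/C$. The part of the law where $-\xi\le x_0$ has a finite first absolute moment and contributes $O(s)$. Since $\kappa(s)\le Cs+E\min(1,s\ell)$, we obtain
$$|\Delta(s)|\ge\kappa(s)/C-Cs .$$

By concavity, $\kappa(s)/s$ increases as $s\downarrow0$. It is unbounded because $\mathcal I_2<\infty$. Thus $|\Delta(s)|\ge\kappa(|s|)/C$ on some interval $[-r,r]$, and $1/\Delta$ is square integrable there. Define
$$K(x)=\frac1{2\pi}\int_{-r}^re^{isx}\,\frac{1-|s|/r}{\Delta(s)}\,ds .$$
This function is real, bounded, continuous and square integrable. It satisfies
$$(\tilde Q-\tilde P)K=\psi,\qquad\psi(x)=\frac{1-\cos rx}{\pi rx^2},$$
where $\psi$ is the Fejér probability density. We have $\psi\le C/(1+x^2)$. Restricting the convolution integral to $[-\pi/r,\pi/r]$ gives $\psi*\psi\ge1/\{C(1+x^2)\}$. Hence $\psi\le C\,\psi*\psi$.

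Put $K_2=\tilde P(K^2)$ and $b=\int K_2\,dx\in(0,\infty)$. The probability measure
$$\varpi=\frac12\sum_{j\ge0}\Big(\frac{K_2}{2b}\Big)^{*j},$$
whose term $j=0$ is a point mass at zero, satisfies $K_2*\varpi\le2b\,\varpi$. Let $\eta=\varepsilon\,\psi*\varpi*K$. Then
$$(\tilde Q-\tilde P)\eta=\varepsilon\,\psi*\psi*\varpi>0 .$$
On the other hand, Jensen's inequality gives
$$\tilde P(\eta^2)\le\varepsilon^2\,\psi*\varpi*K_2\le2b\,\varepsilon^2\,\psi*\varpi\le C\varepsilon^2\,\psi*\psi*\varpi .$$
Any sufficiently small $\varepsilon>0$ gives the required inequality. ∎
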